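# A SHORT PROOF OF THE SADDLE VALUE ESTIMATES FOR SUBGRADIENT METHODS IN QUASICONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Yang and Yu studied a projected subgradient method for a quasiconvex-quasiconcave function that has a saddle point and satisfies a Hölder condition. They proved that the saddle value lies between the lower and upper limits of the computed values, exactly for diminishing non-summable stepsizes and up to an explicit tolerance for a constant stepsize. We give one direct proof, a few lines long, for both rules and with the same constants. It rests on the fact that a sequence tending to infinity must increase infinitely often.

The argument also covers unbiased noisy quasi-subgradients with uniformly bounded conditional second moments, without any martingale convergence theorem. The moment bound then enters the tolerance. An example shows that this tolerance is attained, and that the two stochastic theorems of Hu, Yang and Yu, which assume no moment bound, are false as printed.

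2020 *Mathematics Subject Classification.* Primary 65K05, 90C26; Secondary 90C15, 90C47.

*Key words and phrases.* Saddle value; quasi-subgradient; Hölder condition; potential function; stochastic subgradient method.

## 1. Introduction

Saddle points describe the equilibria of zero-sum games and the primal-dual solutions of constrained optimization problems. Let $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^m$ be nonempty closed convex sets, and let $\mathcal F:\mathbb R^n\times\mathbb R^m\to\mathbb R$. A pair $(x^*,y^*)\in X\times Y$ is a saddle point, with saddle value $\mathcal F^*:=\mathcal F(x^*,y^*)$, if

$$\mathcal F(x^*,y)\le \mathcal F^*\le \mathcal F(x,y^*)\quad\text{for all }x\in X,\ y\in Y. \tag{1.1}$$

For convex-concave $\mathcal F$, the idea of descending in $x$ while ascending in $y$ goes back to Arrow, Hurwicz and Uzawa [1]; a subgradient analysis is given by Nedić and Ozdaglar [11]. For quasiconvex minimization, methods that move along unit normals to sublevel sets were developed by Polyak [14], Nesterov [12], Kiwiel [8] and Konnov [9], among others.

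Hu, Yang and Yu [5] joined these two lines of work. They consider a quasiconvex-quasiconcave $\mathcal F$ that has a saddle point and satisfies a Hölder condition of order $p$ with modulus $L$. Their main result [5, Theorems 3.2 and 3.3] states that the projected subgradient method with constant stepsize $v$ satisfies

$$\liminf_{k\to\infty}\mathcal F(x_k,y_k)-L\Big(\frac v2\Big)^p\le \mathcal F^*\le\limsup_{k\to\infty}\mathcal F(x_k,y_k)+L\Big(\frac v2\Big)^p, \tag{1.2}$$

and that the tolerance can be dropped for diminishing non-summable stepsizes.

The proof in [5] has three stages. A proposition of Konnov [9] bounds an inner product from below by the $1/p$-th power of a gap in function values. This gives a recursion for the distance to the saddle point. The recursion is then summed to a contradiction, once for each stepsize rule. The stochastic analysis adds a lemma from [6], an auxiliary stopped sequence and the supermartingale convergence theorem.

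Later treatments of quasiconvex minimization also pass through a gap estimate and a summation. See Hu, Li and Yu [4, Theorem 3.1], Nesterov [13, Lemmas 1 and 3], and Khachatryan and Lara [7, Lemma 3 and Theorem 2]. The shortest related proof that we know is that of Hazan, Levy and Shalev-Shwartz [3, Theorem 4.1], for minimization with a constant stepsize. Following Nesterov, they test the unit normal $g$ at a point $x^*+rg$.

We borrow this test point. We also borrow a standard device of drift analysis, namely adding the elapsed time to a Lyapunov function; see [10] for an account of that subject. Our observation is that, when $r$ is matched to the current stepsize, the increment of the resulting potential is bounded by a positive multiple of the very inner product that defines a quasi-subgradient. Every increase of the potential therefore certifies a good iterate, and the potential tends to infinity by construction. This proves the main result of [5] in full, including its version with mixed stepsizes (Theorem 3.2). No gap estimate, summation of a recursion or distinction between stepsize rules is needed.

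The stochastic statements [5, Theorems 4.3 and 4.4] cannot be proved as printed, since Example 4.4 refutes both. We prove corrected versions under a uniform bound $M$ on the conditional second moments (Theorem 4.3). For diminishing non-summable stepsizes the conclusion is unchanged. For a constant stepsize the tolerance becomes $L(Mv/2)^p$, which is attained for every $p\in(0,1]$ and $M\ge1$.

Section 2 fixes the definitions and the standing assumption. Section 3 treats the exact method, and Section 4 the stochastic one.

## 2. Notation and preliminary results

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $P_Z$ for the projection onto a nonempty closed convex set $Z$. The only property of $P_Z$ that we use is

$$\|P_Z(u)-z\|\le\|u-z\|\quad\text{for all }u\text{ and all }z\in Z. \tag{2.1}$$

A function $f$ is quasiconvex if its sublevel sets are convex, and quasiconcave if $-f$ is quasiconvex. The next definition is that of [5, Definition 2.1], written in contrapositive form.

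**Definition 2.1.** A vector $g$ is a *quasi-subgradient* of a quasiconvex function $f:\mathbb R^n\to\mathbb R$ at $x$ if, for all $z\in\mathbb R^n$,

$$\langle g,z-x\rangle>0\quad\Longrightarrow\quad f(x)\le f(z). \tag{2.2}$$

A vector $h$ is a quasi-subgradient of a quasiconcave function $f$ at $x$ if $-h$ is a quasi-subgradient of $-f$ at $x$.

**Assumption 2.2.** The function $\mathcal F(\cdot,y)$ is quasiconvex for each $y\in Y$, and $\mathcal F(x,\cdot)$ is quasiconcave for each $x\in X$. There are a saddle point $(x^*,y^*)$ and constants $p,L>0$ such that

$$\begin{aligned}
\mathcal F(x,y)-\mathcal F(x^*,y)&\le L\|x-x^*\|^p&&\text{for all }x\in\mathbb R^n,\ y\in Y,\\
\mathcal F(x,y^*)-\mathcal F(x,y)&\le L\|y-y^*\|^p&&\text{for all }x\in X,\ y\in\mathbb R^m.
\end{aligned}\tag{2.3}$$

The Hölder condition of [5] requires $|\mathcal F(w)-\mathcal F(\bar w)|\le L\|w-\bar w\|^p$ for all $w\in\mathbb R^{n+m}$ and $\bar w\in X\times Y$. Taking $\bar w=(x^*,y)$ and $\bar w=(x,y^*)$ gives (2.3). The weaker condition in the footnote of [5], imposed on each variable separately, implies (2.3) in the same way.

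## 3. Subgradient method for the saddle point problem

We state the method of [5] with separate stepsizes for the two variables.

**Algorithm 3.1.** Start from $(x_0,y_0)\in X\times Y$, with positive stepsizes $\{\alpha_k\}$ and $\{\beta_k\}$. At step $k$, take a unit quasi-subgradient $g_k$ of $\mathcal F(\cdot,y_k)$ at $x_k$ and a unit quasi-subgradient $h_k$ of $\mathcal F(x_k,\cdot)$ at $y_k$. Set

$$x_{k+1}=P_X(x_k-\alpha_kg_k),\qquad y_{k+1}=P_Y(y_k+\beta_kh_k).$$

We require only that the stepsizes be non-summable and bounded:

$$\sum_{k=0}^\infty\alpha_k=\sum_{k=0}^\infty\beta_k=\infty,\qquad \alpha:=\limsup_{k\to\infty}\alpha_k<\infty,\qquad\beta:=\limsup_{k\to\infty}\beta_k<\infty. \tag{3.1}$$

**Theorem 3.2.** *Under Assumption 2.2 and* (3.1), *the iterates of Algorithm 3.1 satisfy*

$$\liminf_{k\to\infty}\mathcal F(x_k,y_k)-L\Big(\frac\alpha2\Big)^p\le\mathcal F^*\le\limsup_{k\to\infty}\mathcal F(x_k,y_k)+L\Big(\frac\beta2\Big)^p.$$

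*Proof.* Fix $\delta>0$ and put

$$\varphi_k:=\|x_k-x^*\|^2+2\delta\sum_{j<k}\alpha_j,\qquad z_k:=x^*+\Big(\frac{\alpha_k}2+\delta\Big)g_k. \tag{3.2}$$

By (2.1) and $\|g_k\|=1$,

$$\varphi_{k+1}-\varphi_k\le 2\alpha_k\langle g_k,x^*-x_k\rangle+\alpha_k^2+2\delta\alpha_k=2\alpha_k\langle g_k,z_k-x_k\rangle. \tag{3.3}$$

Since $\varphi_k\to\infty$, the left side is positive for infinitely many $k$. For each such $k$, (2.2) followed by (2.3) and (1.1) gives

$$\mathcal F(x_k,y_k)\le\mathcal F(z_k,y_k)\le\mathcal F^*+L\Big(\frac{\alpha_k}2+\delta\Big)^p. \tag{3.4}$$

Letting $k\to\infty$ along these indices, and then $\delta\downarrow0$, proves the first inequality. The second is the first applied to $(y,x)\mapsto-\mathcal F(x,y)$, with $-h_k$ and $\beta_k$ in place of $g_k$ and $\alpha_k$. □

The choice $\alpha_k=\beta_k\equiv v$ gives (1.2), which is [5, Theorem 3.2]. The choice $\alpha_k=\beta_k\to0$ gives [5, Theorem 3.3]. Taking one sequence constant and the other diminishing gives both parts of [5, Remark 3.4].

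**Remark 3.3.** The argument of [3] can also be adapted to Theorem 3.2, so it is the natural point of comparison. One fixes $r>\alpha/2$, supposes that the values eventually exceed $\mathcal F^*+Lr^p$, and derives $\langle g_k,x_k-x^*\rangle\ge r$. One then passes to a tail on which $2r-\alpha_k$ is bounded below by a positive number, and sums the distance recursion to a contradiction.

The geometry of the two proofs is the same, and the saving comes from the choice (3.2). The varying radius absorbs the term $\alpha_k^2$ exactly. No lower bound on an inner product has to be derived, no tail has to be selected and no error terms have to be summed. Only the sign of the right side of (3.3) is used.

## 4. Stochastic subgradient method

We now let the directions be random. Write $\mathcal V_k$ for the $\sigma$-algebra generated by $x_0,y_0,\dots,x_k,y_k$. As in [5, Definition 2.2 and Algorithm 4.1], it is the mean of each direction that must be a unit quasi-subgradient.

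**Algorithm 4.1.** Start from a deterministic point $(x_0,y_0)\in X\times Y$, with deterministic positive stepsizes $\{\alpha_k\}$ and $\{\beta_k\}$. At step $k$, draw integrable random vectors $\tilde g_k$ and $\tilde h_k$ whose conditional means

$$g_k:=\mathbf E[\tilde g_k\mid\mathcal V_k],\qquad h_k:=\mathbf E[\tilde h_k\mid\mathcal V_k]$$

are, with probability 1, unit quasi-subgradients as in Algorithm 3.1. Set

$$x_{k+1}=P_X(x_k-\alpha_k\tilde g_k),\qquad y_{k+1}=P_Y(y_k+\beta_k\tilde h_k).$$

Our additional hypothesis is that, for some constant $M\ge1$ and all $k$, with probability 1,

$$\mathbf E[\|\tilde g_k\|^2\mid\mathcal V_k]\le M,\qquad\mathbf E[\|\tilde h_k\|^2\mid\mathcal V_k]\le M. \tag{4.1}$$

The only new ingredient is a random version of the fact that a sequence tending to infinity increases infinitely often. It is a variant of the classical drift argument of Foster [2]; see also [10, Theorem 1]. We include the proof.

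**Lemma 4.2.** *Let $\varphi_k$ be integrable and $\mathcal V_k$-measurable. Suppose that $\varphi_k\ge t_k\ge0$, where the $t_k$ are constants tending to infinity. Then, with probability 1, $\mathbf E[\varphi_{k+1}\mid\mathcal V_k]>\varphi_k$ for infinitely many $k$.*

*Proof.* Fix $N$. For $k\ge N$, let $A_k$ be the event that $\mathbf E[\varphi_{j+1}\mid\mathcal V_j]\le\varphi_j$ for all $j$ with $N\le j<k$. Since $A_{k+1}\in\mathcal V_k$ and $A_{k+1}\subseteq A_k$,

$$\mathbf E[\varphi_{k+1}\mathbf 1_{A_{k+1}}]\le\mathbf E[\varphi_k\mathbf 1_{A_{k+1}}]\le\mathbf E[\varphi_k\mathbf 1_{A_k}].$$

Hence $t_k\mathbf P(A_k)\le\mathbf E[\varphi_k\mathbf 1_{A_k}]\le\mathbf E\varphi_N$, so $\bigcap_{k\ge N}A_k$ is a null event. The conclusion holds outside the union of these null events over $N$. □

**Theorem 4.3.** *Under Assumption 2.2,* (3.1) *and* (4.1), *the iterates of Algorithm 4.1 satisfy, with probability 1,*

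$$\liminf_{k\to\infty}\mathcal F(x_k,y_k)-L\Big(\frac{M\alpha}2\Big)^p\le\mathcal F^*\le\limsup_{k\to\infty}\mathcal F(x_k,y_k)+L\Big(\frac{M\beta}2\Big)^p.$$

*Proof.* Fix $\delta>0$, define $\varphi_k$ as in (3.2), and put $z_k:=x^*+(M\alpha_k/2+\delta)g_k$. By (2.1), $\|x_{k+1}-x^*\|\le\|x_k-x^*\|+\alpha_k\|\tilde g_k\|$, so each $\varphi_k$ is integrable by (4.1) and induction. Expanding the square as in (3.3) and conditioning on $\mathcal V_k$, we get

$$\mathbf E[\varphi_{k+1}\mid\mathcal V_k]-\varphi_k\le2\alpha_k\langle g_k,x^*-x_k\rangle+M\alpha_k^2+2\delta\alpha_k=2\alpha_k\langle g_k,z_k-x_k\rangle.$$

Apply Lemma 4.2 with $t_k=2\delta\sum_{j<k}\alpha_j$. With probability 1, the left side is positive for infinitely many $k$. For these $k$, as in (3.4),

$$\mathcal F(x_k,y_k)\le\mathcal F(z_k,y_k)\le\mathcal F^*+L\Big(\frac{M\alpha_k}2+\delta\Big)^p.$$

Taking $\delta=1,\frac12,\frac13,\dots$ proves the first inequality with probability 1. The second follows by the symmetry used in Theorem 3.2. □

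Theorems 4.3 and 4.4 of [5] assert that, with probability 1, Algorithm 4.1 obeys the same bounds as the exact method, with no hypothesis such as (4.1). The next example shows that neither the factor $M$ nor the moment hypothesis can be omitted.

**Example 4.4.** Let $p\in(0,1]$, $X=\mathbb R^2$, $Y=\{0\}\subseteq\mathbb R$ and $\mathcal F(x,y)=\|x\|^p$. This function is quasiconvex-quasiconcave and satisfies the Hölder condition of [5] with $L=1$. The origin is a saddle point, and $\mathcal F^*=0$. Since $\mathcal F$ is constant in $y$, we may take $\tilde h_k=1$. We also take $\beta_k=\alpha_k$.

For $x_k\ne0$, the vector $g_k=x_k/\|x_k\|$ is a unit quasi-subgradient. Let $J$ be the rotation by a right angle, let $\varepsilon_0,\varepsilon_1,\dots$ be independent uniform signs, and put

$$\tilde g_k:=g_k+\varepsilon_k\,\sigma(x_k)\,Jg_k,$$

where the function $\sigma\ge0$ is chosen below. Then $\tilde g_k$ has conditional mean $g_k$, and

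$$\|\tilde g_k\|^2=1+\sigma(x_k)^2,\qquad\|x_{k+1}\|^2=(\|x_k\|-\alpha_k)^2+\alpha_k^2\,\sigma(x_k)^2. \tag{4.2}$$

In both cases below, the norms $\|x_k\|$ are deterministic and positive, so each $\tilde g_k$ is well defined and bounded.

(i) *Constant stepsize.* Let $M\ge1$, $\alpha_k\equiv v$, $\sigma\equiv\sqrt{M-1}$ and $\|x_0\|=Mv/2$. Then (4.1) holds. Since

$$(Mv/2-v)^2+v^2(M-1)=(Mv/2)^2,$$

it follows from (4.2) that $\mathcal F(x_k,y_k)=(Mv/2)^p$ for all $k$. Thus the first inequality of Theorem 4.3 is an equality. For $M=1$ there is no noise, so the tolerance of Theorem 3.2 is attained as well. For $M>1$, the conclusion of [5, Theorem 4.3] fails on every sample path.

(ii) *Diminishing stepsize.* Let $\alpha_k=1/(k+1)$, $\sigma(x)=2\|x\|^2$ and $\|x_0\|=1$. If $\|x_k\|\ge k+1$, then (4.2) gives

$$\|x_{k+1}\|\ge\alpha_k\sigma(x_k)\ge2(k+1)\ge k+2.$$

By induction, $\mathcal F(x_k,y_k)\ge(k+1)^p\to\infty$. The conclusion of [5, Theorem 4.4] therefore fails on every sample path.

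**Remark 4.5.** The discrepancy arises in the proof of [5, Lemma 4.2]. There the square is expanded as though the noisy direction had norm 1, whereas the definition normalizes only its mean. If both normalizations are imposed, then (4.1) holds with $M=1$, and Theorem 4.3 gives exactly the conclusions of [5, Theorems 4.3 and 4.4 and Remark 4.5]. In that case, however, $\mathbf E[\|\tilde g_k-g_k\|^2\mid\mathcal V_k]=0$, and likewise for $\tilde h_k$, so the noise vanishes.

## 5. Conclusion and future work

Under the saddle point and Hölder hypotheses of [5], the saddle value estimates for constant, diminishing and mixed stepsizes all follow from the single inequality (3.3). Its conditional version gives the stochastic estimates when the conditional second moments are uniformly bounded, with a tolerance that must depend on that bound.

Like the theorems of [5], these results bracket the saddle value and do not assert that the values or the iterates converge. It would be useful to know which further assumptions give such convergence by an equally short argument. Another question is how far (4.1) can be relaxed for diminishing stepsizes, given that it cannot simply be removed.
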